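# Implicit shrinkage to Chao's lower bound in the EM algorithm for sparse capture–recapture data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The penalized empirical likelihood (PEL) estimate of a population size $N_0$ is computed by an EM algorithm that stops when the likelihood increment falls below a tolerance. However, existing theory concerns the exact maximizer and not the number that the algorithm returns. We study that number for logistic models with bounded covariates, a nonzero covariate effect and no behavioral effect. The capture probability $\rho$ tends to zero with $N_0\rho^2/\log N_0\to\infty$, and the algorithm has its standard start, with an initial abundance of the right order. First, we derive the limit of the entire EM path. With or without a penalty, the iterates move to Chao's lower bound on the time scale $\rho^{-1}$ and leave it only on the time scale $\rho^{-2}$. Second, we show that with a fixed tolerance the output is asymptotically the starting value if $\rho\ll N_0^{-1/3}$, Chao's bound if $N_0^{-1/3}\ll\rho\ll N_0^{-1/4}$, and $N_0$ if $\rho\gg N_0^{-1/4}$. The exact maximizer is consistent throughout. We find the sharp constant in the last transition and prove two remedies. Third, for fixed nondegenerate data under a behavioral model, we show that divergent unpenalized iterates have an explicit limiting speed.

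## 1 Introduction

Capture–recapture experiments estimate the size of a closed population from the individuals who are caught more than once. Capture probabilities usually vary between individuals, and a standard response is to regress them on covariates (Huggins, 1989; Alho, 1990). Without covariates one can still report the lower bound of Chao (1987, 1989). The purpose of the regression is to recover the part of the population that this bound misses.

Liu, Li and Qin (2017) introduced an empirical likelihood (EL) for the regression model. Liu, Li and Liu (2022), hereafter LLL, observed that its maximizer is unstable when captures are rare. They proposed two devices: a penalty that pulls large estimates toward Chao's bound, and an expectation–maximization (EM) algorithm. They proved that the algorithm increases the PEL at each step, and they found that it tends to give smaller estimates than direct optimization of the same function. Liu, Li, Liu and Zhang (2022) use an algorithm of the same form, with the same stopping rule, for one-inflated data.

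This raises a question. *When captures are rare, where do the EM iterates go before they converge, and what does the stopped algorithm estimate?*

General EM theory does not answer it. That theory describes limit points (Wu, 1983) and a local rate governed by the missing information (Dempster, Laird and Rubin, 1977). Meng (1997) discusses the speed of EM in a problem with an unknown zero count, and Lu (2026) its cost in dual-system estimation. Dwivedi et al. (2020) obtain slow rates for singular mixtures, and Kunstner, Kumar and Schmidt (2021) identify EM for exponential families with mirror descent. It is also known that small increments need not indicate convergence (Lindstrom and Bates, 1988) and that early stopping can regularize (for example, Mordant et al., 2026). To our knowledge, the path of the algorithm for abundance has not been described. This paper makes three contributions.

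First, for sparse data with bounded covariates and no behavioral effect, we approximate the path uniformly over all iterations. The two devices of LLL turn out to have essentially the same target, since the algorithm goes to Chao's bound of its own accord. From equal EL weights it does so even if the abundance and the regression coefficients start at their true values.

Second, in the same setting we find the limit of the stopped algorithm. With a fixed tolerance, its threshold for consistency is $\rho\asymp N_0^{-1/4}$, whereas the exact maximizer is consistent almost down to $N_0^{-1/2}$. Between these orders, the coverage of the computed PEL ratio interval tends to zero. A smaller tolerance repairs the estimate, and a different start repairs both the estimate and the computed ratio function.

Third, for behavioral models and fixed data, we calculate the speed at which unpenalized iterates can escape to infinity.

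Section 2 recalls the model and the algorithm. Section 3 treats sparse data, Section 4 treats behavioral effects, and Section 5 contains a discussion. All proofs are in the supplementary material at the end.

## 2 PEL and its EM algorithm

### 2.1 Preparation

There are $K\ge2$ occasions, and $n$ individuals are caught at least once. Individual $i$ has covariate $x_i$, history $(d_{i1},\dots,d_{iK})$ and capture count $d_i=\sum_kd_{ik}$. Under model $\mathrm M_{ht}$, captures are independent with probabilities
$$g_{ik}=\frac{\exp(a_k+\gamma^\top x_i)}{1+\exp(a_k+\gamma^\top x_i)}.$$
Model $\mathrm M_h$ has $a_1=\dots=a_K$. Models $\mathrm M_{htb}$ and $\mathrm M_{hb}$ add a constant $b$ to the logit after the first capture.

Let $\beta$ collect the coefficients and let $P_i(\beta)$ be the probability of the $i$th history. Put $\phi_i=\prod_k(1-g_{ik})$ and $\pi_i=1-\phi_i$. The log conditional likelihood (CL) is $\ell_c(\beta)=\sum_i\log(P_i/\pi_i)$.

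For a probability vector $p$, let $\alpha=\sum_ip_i\phi_i$. Up to a constant, the log PEL of $\psi=(N,\beta,p)$, with $N\ge n$ real, is
$$\ell(\psi)=\log\binom Nn+(N-n)\log\alpha+\sum_i\log(np_i)+\sum_i\log P_i(\beta)+Cf(N).$$
Here $C\ge0$ and $f(N)=-\{N-n-m_1^2/(2m_2)\}_+^2$, where $m_j$ counts the individuals caught $j$ times. The choice $C=0$ gives the EL. We write $\ell_{\max}$ for the maximum of $\ell$ and $\widehat N_p$ for the abundance at a maximizer.

### 2.2 Algorithm

The algorithm of LLL is as follows, where a superscript $+$ marks the next iterate.

- **Step 0.** Take $p_i^{(0)}=1/n$, $\beta^{(0)}=0$ and some $N^{(0)}$.
- **Step 1.** Put $w_i=(N-n)\phi_ip_i/\alpha$. Let $\beta^+$ maximize $\ell_1(\cdot)=\sum_i\{\log P_i(\cdot)+w_i\log\phi_i(\cdot)\}$.
- **Step 2.** Put $p_i^+=(1+w_i)/N$.
- **Step 2′.** Let $N^+$ maximize $\log\binom Nn+(N-n)\log\alpha^++Cf(N)$.
- **Step 3.** Let $D_r=\ell(\psi^{(r+1)})-\ell(\psi^{(r)})$. At the first index $T$ with $D_T\le\epsilon$, return $\psi^{(T+1)}$.

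We write $\widehat N_\epsilon=N^{(T+1)}$. LLL suggest $\epsilon=10^{-5}$. Omitting Step 2′ gives the algorithm for a fixed $N$. We denote the value of $\ell$ that it returns by $\ell_\epsilon(N)$. This is the computed profile log PEL.

## 3 The EM algorithm for sparse data

Let $N_0\to\infty$ with $K$ fixed. Throughout this section we assume the following.

**(C1)** The $N_0$ individuals are i.i.d. and follow the fitted model, $\mathrm M_h$ or $\mathrm M_{ht}$, with parameter $\beta_0$. The covariate distribution $F$, the slope $\gamma_0\ne0$ and the differences between the intercepts are fixed. The distribution $F$ has bounded support and a nonsingular covariance matrix.

**(C2)** The probability $\rho$ of being caught at least once satisfies $\rho\to0$ and $N_0\rho^2/\log N_0\to\infty$.

**(C3)** $CN_0^2=O_p(1)$ and $\log(N^{(0)}/N_0)=O_p(1)$. In Step 0, $\beta^{(0)}$ may be either $0$ or $\beta_0$.

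Condition (C2) says that the number of recaptures grows faster than $\log N_0$. The condition on $C$ is that of LLL, and it covers their recommended value as well as $C=0$. The tolerance $\epsilon>0$ may depend on $N_0$. Limits of random quantities are in probability.

### 3.1 Limit of the path

Let $R=\sum_i(d_i-1)$ be the number of recaptures and let $\delta=R/n$, which is of order $\rho$. Put $\tau_k=1/K$ under $\mathrm M_h$ and $\tau_k=\sum_id_{ik}/(n+R)$ under $\mathrm M_{ht}$. Define
$$\kappa(\sigma)=\sum_{j<k}\sigma_j\sigma_k,\qquad\kappa=\kappa(\tau),\qquad N_*=\kappa n^2/R.$$
Since $m_1/n\to1$ and $m_2/R\to1$, under $\mathrm M_h$ the number $N_*$ is asymptotically equivalent to Chao's bound for $K$ occasions,
$$n+\frac{K-1}{K}\,\frac{m_1^2}{2m_2}.$$
The version used in the penalty omits the factor $(K-1)/K$. Under $\mathrm M_{ht}$, $N_*$ is equivalent to the time-adjusted version of Chao (1989). We call $N_*$ Chao's bound in both cases.

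The covariates of the captured individuals have the limiting distribution $Q(dx)\propto e^{\gamma_0^\top x}F(dx)$. Let
$$A(\gamma)=\log\int e^{\gamma^\top x}Q(dx),\qquad\nu(\gamma)=e^{A(\gamma)+A(-\gamma)},\qquad J(\gamma)=\gamma^\top A'(\gamma_0)-A(\gamma),$$
where primes denote gradients and Hessians. We have $\nu(0)=1$, and $\nu(\gamma)>1$ for $\gamma\neq0$ by the Cauchy–Schwarz inequality. The function $J$ is strictly concave with its maximum at $\gamma_0$.

**Proposition 1.** *Under (C1)–(C3): (a) $N_*/N_0\to1/\nu(\gamma_0)<1$. (b) $\widehat N_p/N_0\to1$.*

Let $\gamma(t)$ solve
$$\frac{d\gamma}{dt}=\frac{A''(-\gamma)^{-1}J'(\gamma)}{\nu(\gamma)},\qquad\gamma(0)=0.\tag{1}$$
Along any solution, $J$ increases at the rate
$$H(\gamma)=J'(\gamma)^\top A''(-\gamma)^{-1}J'(\gamma)/\nu(\gamma).$$
This rate is positive except at $\gamma_0$, and $J$ has compact superlevel sets. Hence solutions exist for all $t\ge0$ and converge to $\gamma(\infty)=\gamma_0$, uniformly over bounded sets of initial values.

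**Theorem 1.** *Under (C1)–(C3), the iterates satisfy*
$$\sup_{r\ge1}\Big|N^{(r)}-N_*\,\nu\{\gamma(r\delta^2/\kappa)\}-(N^{(0)}-N_*)e^{-r\delta}\Big|=o_p(N_0)$$
*and $\sup_{r\ge1}|\gamma^{(r)}-\gamma(r\delta^2/\kappa)|=o_p(1)$. In particular, $N^{(r)}/N_*\to1$ when $\rho^{-1}\ll r\ll\rho^{-2}$, and $N^{(r)}/N_0\to1$ when $r\gg\rho^{-2}$.*

**Remark 1.** The cause is the equal initial weights. They give the unseen individuals the same covariate distribution as the captured ones, so the first regression finds almost no covariate effect, even if $\beta^{(0)}=\beta_0$. Each later iteration moves the fitted covariate mean by an amount of order $R/N_0\asymp\rho^2$. Meanwhile $N$ adjusts at the faster rate $\rho$ to the value appropriate for a homogeneous population.

### 3.2 The stopped algorithm

For $c\in[0,\infty]$, let $t_c=\inf\{t\ge0:H(\gamma(t))\le c\}$. Call $c$ *regular* if $t_c$ is unchanged when "$\le c$" is replaced by "$<c$". The value $c=0$ is regular with $t_c=\infty$, and every $c>H(0)$ is regular with $t_c=0$. Since $t_c$ is monotone in $c$, at most countably many values are not regular.

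**Theorem 2.** *Assume (C1)–(C3).*

*(a) If $\epsilon/(n\delta^2)\to\infty$, then $\widehat N_\epsilon/N^{(0)}\to1$.*

*(b) If $\epsilon/(n\delta^2)\to0$ and $\kappa\epsilon/(n\delta^3)\to c$ for a regular $c\in[0,\infty]$, then*
$$\widehat N_\epsilon/N_*\to\nu\{\gamma(t_c)\}.$$
*This limit equals $1$ if $c>H(0)$, exceeds $1$ if $c<H(0)$, and equals $\nu(\gamma_0)$ if $c=0$.*

The critical constant $H(0)$ can be estimated without fitting a model. It is the limiting squared Mahalanobis distance between the mean covariate of the recaptured individuals and that of all captured individuals.

Since $n\delta^j$ is of order $N_0\rho^{j+1}$, we obtain the following.

**Corollary 1.** *Under (C1)–(C3), with $\epsilon$ fixed:*

| Capture probability | Stopped algorithm | Exact maximizer |
|---|---|---|
| $\rho\ll N_0^{-1/3}$ | $\widehat N_\epsilon/N^{(0)}\to1$ | consistent |
| $N_0^{-1/3}\ll\rho\ll N_0^{-1/4}$ | $\widehat N_\epsilon/N_*\to1$ | consistent |
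| $\rho\gg N_0^{-1/4}$ | $\widehat N_\epsilon/N_0\to1$ | consistent |

Profiling over $N$ does not avoid the problem. The computed PEL ratio interval at a fixed level $1-a$ is
$$\mathcal I_\epsilon=\big\{N:2[\sup\nolimits_M\ell_\epsilon(M)-\ell_\epsilon(N)]\le\chi^2_1(1-a)\big\}.$$

**Theorem 3.** *Assume (C1)–(C3) and $\epsilon/(n\delta^3)\to\infty$, and start the algorithm from Step 0 at each $N$.*

*(a) $R^{-1}\{\ell_\epsilon(yN_*)-\ell_\epsilon(N_*)\}\to1-y^{-1}-\log y$, uniformly on compact subsets of $(0,\infty)$.*

*(b) $\sup_{N\in\mathcal I_\epsilon}|N/N_*-1|\to0$, and hence $\operatorname{pr}(N_0\in\mathcal I_\epsilon)\to0$.*

### 3.3 Two remedies

Given $\beta$, call $N=\sum_i\pi_i^{-1}$ and $p_i=(N\pi_i)^{-1}$ its *Horvitz–Thompson start*.

**Theorem 4.** *Assume (C1)–(C3).*

*(a) From Step 0, $\ell_{\max}-\ell(\psi^{(T+1)})=O_p(1+\epsilon/\delta^2)$. This difference is $o_p(1)$ if $\epsilon/\delta^2\to0$.*

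*(b) From the Horvitz–Thompson start at the maximizer of $\ell_c$, $\sup_{r\ge0}\{\ell_{\max}-\ell(\psi^{(r)})\}=o_p(1)$.*

*(c) For a fixed $N$, use the Horvitz–Thompson start at a maximizer of $\ell_c$ subject to $\sum_i\pi_i^{-1}=N$. Then the value of $\ell$ at every iterate is within $o_p(1)$ of the exact profile log PEL. This holds uniformly over those $N$ at which the exact PEL ratio statistic is below any fixed constant.*

The order $\epsilon/\delta^2$ in (a) is attained in the setting of Theorem 2(b) with $0<c<\infty$. Parts (b) and (c) hold for every tolerance.

### 3.4 An example

Let $X=1$ with probability $0.1$ and $X=-1$ otherwise, and let $\gamma_0=\log3$. One tenth of the population then has nine times the capture odds of the rest. Here $Q$ is uniform on $\{-1,1\}$ and $\nu(\gamma)=\cosh^2\gamma$. Equation (1) becomes $d\gamma/dt=0.8-\tanh\gamma$, and $H(\gamma)=(0.8-\tanh\gamma)^2$. Every $c$ is regular, and Theorem 2(b) gives
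$$\frac{\widehat N_\epsilon}{N_0}\to\frac{0.36}{1-(0.8-\sqrt c)_+^2}.$$
Thus the stopping rule soft-thresholds $\tanh\gamma$. Started at $N_0$, the iterates fall to 36% of $N_0$ before they recover. If $c\ge0.64$, they are stopped there.

## 4 Behavioral effects

We now fix the data, take $C=0$, and fit $\mathrm M_{hb}$ or $\mathrm M_{htb}$. We also consider the CL version of the algorithm in LLL, whose Step 2′ is $N^+=n/(1-\alpha^+)$.

Let $k_i$ be the occasion of first capture, and let $\ell_{\rm rec}$ be the logistic log likelihood of $\{d_{ik}:k>k_i\}$. It depends only on $\gamma$ and on $a_k+b$ for $k\ge2$.

**(C4)** As a function of these parameters, $\ell_{\rm rec}$ has a unique finite maximizer. Moreover, some $k_i$ exceeds $1$.

Put $q=\sum_ke^{a_k}$, $\sigma_k=e^{a_k}/q$ and $\theta=(\gamma,a_1+b,\dots,a_K+b)$, keeping a single intercept under $\mathrm M_{hb}$. Then $(q,\theta)$ parametrizes the model, and $\sigma$ is a function of $\theta$. As $q\to0$, the log CL tends to
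$$\ell_\infty(\theta)=\sum_i\log\sigma_{k_i}+\ell_{\rm rec}.$$
Under (C4), this function is strictly concave and has a maximizer $\widehat\theta$. Define
$$V=\Big(\frac1n\sum_ie^{-\widehat\gamma^\top x_i}\Big)\sum_ie^{\widehat\gamma^\top x_i}\Big\{\kappa(\widehat\sigma)-\sum_{k>k_i}\widehat\sigma_k\Big\}.$$

**Theorem 5.** *Assume (C4) and $C=0$. Let $V_0=V$ for the CL version and $V_0=V-1/2$ for the EL version.*

*(a) If $N^{(r)}\to\infty$, then $N^{(r+1)}-N^{(r)}\to V_0$. In particular, $N^{(r)}\to\infty$ is impossible if $V_0<0$.*

*(b) If $V_0>0$, then $N^{(r)}\to\infty$ from a nonempty open set of starting values.*

**Remark 2.** Under $\mathrm M_{hb}$, the expression in braces is $\{k_i-(K+1)/2\}/K$. Thus $V$ is a covariate-weighted form of the failure criterion of Seber and Whale (1970) for removal experiments. The theorem shows that its size, as well as its sign, has a meaning: it is the number of individuals added per CL iteration.

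**Remark 3.** For their black bear data under $\mathrm M_{htb}$, LLL report CL estimates of $949$ by EM and $7\times10^8$ by direct optimization. A linear escape interrupted by Step 3 would produce such a discrepancy. We have not refitted these data, so this explanation is only a suggestion.

## 5 Conclusion and discussion

For sparse data, the stopped EM algorithm is itself a shrinkage estimator. Its target is Chao's bound and its tuning parameter is the tolerance. A user who wants the PEL maximizer can take $\epsilon\ll(R/n)^2$ or use the Horvitz–Thompson start.

The complete failure in Theorem 2 requires very sparse data if the tolerance is $10^{-5}$. In the example with $K=2$ and $R=50$, the inequality $\kappa\epsilon/(n\delta^3)>H(0)$ requires $n$ above about $1.8\times10^5$. The slow time scale matters much sooner. When $K=2$ and $\delta=0.01$, one unit of time in (1) takes 2500 iterations, so a cap on the number of iterations can cause the same shrinkage. The simulations of LLL use capture probabilities above one half and lie outside our regime.

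We have not treated unbounded covariates or the sparse limit of the behavioral models. In the latter, recaptures no longer determine the level of the first-capture probabilities, and we expect a different limiting path.

## Supplementary material

### S1 Exact identities

The identities in this section hold under all four models. Write $\langle a\rangle=n^{-1}\sum_ia_i$ and $h(y)=y-1-\log y\ge0$, and let $\mathrm{KL}$ denote Kullback–Leibler divergence. Define
$$v_i=\frac{np_i\pi_i}{1-\alpha},\qquad\lambda=\frac{N(1-\alpha)}n,\qquad B(N,\alpha)=\binom Nn(1-\alpha)^n\alpha^{N-n},\qquad G_i=\sum_kg_{ik}.$$
Then $\langle v\rangle=1$ and $\langle v/\pi\rangle=1/(1-\alpha)$. The usual factorization of the likelihood (Sanathanan, 1972; Liu, Li and Qin, 2017) reads
$$\ell=\ell_c(\beta)-n\langle h(v)\rangle+\log B(N,\alpha)+Cf(N).\tag{S1}$$
All four terms are nonpositive. For the third, Taylor's theorem gives $\binom Nny^n\le(1+y)^N$ for real $N\ge n$ and $y>0$. Moreover,
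$$\log\frac{B(N,\alpha)}{B(N,1-n/N)}=n\log\lambda+(N-n)\log\Big\{1+\frac{n(1-\lambda)}{N-n}\Big\}\le-nh(\lambda).\tag{S2}$$
The inequality also holds at $N=n$. If $n\to\infty$, $N/n\to\infty$ and $\lambda\to1$, then Stirling's formula gives
$$\log B(N,\alpha)=-\tfrac12\log(2\pi n)-\{1+o(1)\}\,nh(\lambda)+o(1).\tag{S3}$$

Let $s=(N-n)(1-\alpha)/(n\alpha)=1+(\lambda-1)/\alpha$. The definition of $w_i$ gives
$$N(p_i^+-p_i)=1-sv_i+n(s-1)p_i,\qquad(1+w_i)\pi_i=1+\phi_i(sv_i-1).\tag{S4}$$

Put $\tilde p_i=p_i\phi_i/\alpha$. With the current $w_i$, the identity $(N-n)\log\alpha=\sum_iw_i\log(p_i\phi_i/\tilde p_i)$ holds at every $(\beta,p)$. Hence the gain from Steps 1 and 2 equals the first three terms on the right of
$$D\ge\{\ell_1(\beta^+)-\ell_1(\beta)\}+N\,\mathrm{KL}(p^+,p)+(N-n)\,\mathrm{KL}(\tilde p,\tilde p^+)+\frac{n(N^+-N)^2}{2\max(N,N^+)^2}.\tag{S5}$$
The last term is a lower bound for the gain from Step 2′, because $f$ is concave and the second derivative of $\log\binom Nn$ is at most $-n/N^2$. All four terms are nonnegative.

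### S2 Level sets and proof of Proposition 1

Let $W=e^{\gamma_0^\top X}$, and write the true $e^{a_k}$ as $q_0\sigma_{0k}$ with $\sum_k\sigma_{0k}=1$. Given $X$, an individual is caught with probability $q_0W\{1+O(\rho)\}$. It is caught twice with probability $q_0^2W^2\kappa(\sigma_0)\{1+O(\rho)\}$ and more often with probability $O(\rho^3)$. By Chebyshev's inequality,
$$n\sim N_0q_0\mathbb EW,\qquad R\sim m_2\sim N_0q_0^2\kappa(\sigma_0)\mathbb EW^2,\qquad\tau\to\sigma_0,$$
$$\bar x_R:=R^{-1}\sum_i(d_i-1)x_i\to A'(\gamma_0),$$
and the empirical distribution of the $x_i$ tends to $Q$. Since $\nu(\gamma_0)=\mathbb EW^2/(\mathbb EW)^2$, Proposition 1(a) follows. Also $\log n=o(R)$ and $1/n=o(\delta)$.

It suffices to prove the remaining statements for every deterministic sequence of data sets with these properties, along which the quantities in (C3) are bounded. We do so until the end of Section S5.

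Parametrize $\beta$ by $\gamma$, a number $\eta>0$ and a probability vector $\sigma$, through
$$e^{a_k}=q\sigma_k,\qquad q=\delta\eta e^{-A(\gamma)}/\kappa.$$
Under $\mathrm M_h$, $\sigma=\tau$. Put $y=N/N_*$, $u_i=G_i/\pi_i$, $\mu=\sum_ip_ix_i$, and
$$\ell_*=(n+R)\sum_k\tau_k\log\tau_k+R\log(\delta/\kappa)-R,\qquad\mathcal S_L=\{\psi:\ell(\psi)\ge\ell_*-LR\}.$$

**Lemma 1.** *Fix $L>0$.*

*(a) The set $\{\beta:\ell_c\ge\ell_*-LR\}$ is convex and eventually compact. Uniformly on it, $\gamma$ and $\log\eta$ are bounded, $\sigma-\tau\to0$, $\pi_i\asymp\delta$, and*
$$\ell_c\le\ell_*+R\{J(\gamma)-h(\eta)+o(1)\}.\tag{S6}$$

*(b) Uniformly on $\mathcal S_L$, the conclusions of (a) hold, $np_i\asymp v_i$, $\lambda\to1$, and*
$$y=\nu(\gamma)/\eta+o(1),\qquad\mu=A'(-\gamma)+o(1),\qquad\operatorname{cov}_p(x)=A''(-\gamma)+o(1),\tag{S7}$$
$$\langle vu\rangle=1+\delta\eta+o(\delta),\qquad\langle vux\rangle=\langle vx\rangle+\delta\eta A'(\gamma)+o(\delta).\tag{S8}$$

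*Proof.* (a) With $W_i=e^{\gamma^\top x_i}$,
$$\ell_c=\sum_{i,k}d_{ik}(a_k+\gamma^\top x_i)-\sum_i\log\Big\{\prod_k(1+q\sigma_kW_i)-1\Big\}.$$
This is an exponential family log likelihood, so it is concave in $\beta$. For bounded $(\gamma,\log\eta)$ and all $\sigma$, the logarithm equals $\log(qW_i)+qW_i\kappa(\sigma)+O(\delta^2)$. Therefore
$$\ell_c=\ell_*-(n+R)\mathrm{KL}(\tau,\sigma)+R\{J(\gamma)+1+\log\eta-\eta\kappa(\sigma)/\kappa+o(1)\}.\tag{S9}$$

Choose $M$ so that $J(\gamma)-h(\eta)<-L-1$ when $\max(|\gamma|,|\log\eta|)=M$. Consider a point of the set with $\max(|\gamma|,|\log\eta|)\le M$. There (S9) gives $\mathrm{KL}(\tau,\sigma)=O(\delta)$, and (S6) follows. Thus the set eventually misses the boundary $\max(|\gamma|,|\log\eta|)=M$. It is connected and contains $(\gamma,\eta,\sigma)=(0,1,\tau)$, so it lies inside this boundary. The remaining claims follow.

(b) By (S1), $\ell\le\ell_c$, so (a) applies. Then (S1), (S2) and (S6) show that $\langle h(v)\rangle$ and $h(\lambda)$ are $O(\delta)$. Hence $\lambda\to1$, and $\langle|v-1|\rangle\to0$ by Pinsker's inequality. Furthermore,
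$$\pi_i=qW_i\{1+O(\delta)\},\qquad u_i=1+qW_i\kappa(\sigma)+O(\delta^2).$$
The first expansion, with $N=n\lambda\langle v/\pi\rangle$ and $p_i\propto v_i/\pi_i$, gives $np_i\asymp v_i$ and (S7). The second gives (S8). ∎

A concave function with one nonempty compact superlevel set has only compact superlevel sets. Since $\ell_1\le\ell_c$ and $\ell_1$ is strictly concave, Step 1 is well defined for large $n$. The set $\mathcal S_L$ is also compact.

By (S1), (S3) and (S9), the Horvitz–Thompson start at $(\gamma_0,1,\tau)$ has $\ell=\ell_*+R\{J(\gamma_0)+o(1)\}$. So $\ell_{\max}$ is attained. By (S6), every state within $o(R)$ of $\ell_{\max}$ has $\gamma\to\gamma_0$ and $\eta\to1$, and hence $N/N_0\to1$. This proves Proposition 1(b).

### S3 Proof of Theorem 1

A subscript $r$ indicates evaluation at $\psi^{(r)}$. Error terms are uniform in $r\ge1$.

*The first iteration.* Replace $(\beta^{(0)},p^{(0)})$ by the state with $p_i\propto\phi_i(\beta^{(0)})$, $\gamma=0$, $\sigma=\tau$, and $\eta$ chosen so that $\lambda=1$. The weights $w_i$ are unchanged, and so is $\psi^{(1)}$. The new state has $v_i=1+O(\delta)$ and $\eta=1/y_0+o(1)$. By monotonicity, (S1), (S3) and (S9),
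$$\ell(\psi^{(1)})\ge\ell_*-R\{h(1/y_0)+o(1)\}.\tag{S10}$$
Thus all iterates with $r\ge1$ lie in one $\mathcal S_L$. Consequently
$$\sum_{r\ge1}D_r=O(R),\qquad T\le1+O(R/\epsilon).\tag{S11}$$
Also $np_i^{(1)}=1+O(\delta)$, so (S7) gives $\gamma_1\to0$.

*One step.* At iterate $r$, the score equations of Step 1 give
$$N^{(r-1)}\sum_ip_iG_i=\sum_id_i,\qquad N^{(r-1)}\sum_ip_iG_ix_i=\sum_id_ix_i.$$
Equivalently,
$$\lambda_r\frac{y_{r-1}}{y_r}\langle vu\rangle_r=1+\delta,\qquad\lambda_r\frac{y_{r-1}}{y_r}\langle vux\rangle_r=\langle x\rangle+\delta\bar x_R.\tag{S12}$$
Dividing the second equation by the first and using (S8), we get
$$\langle(v-1)x\rangle_r=\delta\{J'(\gamma_r)+O(|\eta_r-1|)+o(1)\}.\tag{S13}$$
By (S4),
$$\mu_{r+1}-\mu_r=-\frac{\delta}{\kappa y_r}\{\langle(v-1)x\rangle_r+O(|\lambda_r-1|)\}.\tag{S14}$$
Everything so far also holds when Step 2′ is omitted.

Step 2′ solves $\sum_{j=0}^{n-1}(N-j)^{-1}+\log\alpha+Cf'(N)=0$. The sum is $\log\{N/(N-n)\}+O(n/N^2)$, and $Cf'(N)=O(1/N)$. Thus $N\alpha=N-n+O(1)$, that is,
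$$\lambda_r=1+O(1/n)=1+o(\delta).\tag{S15}$$
With (S7) and (S8), equations (S12)–(S14) become
$$y_r/y_{r-1}=1+\delta(\eta_r-1)+o(\delta),\tag{S16}$$
$$\mu_{r+1}-\mu_r=-\frac{\delta^2}{\kappa}\Big\{\frac{J'(\gamma_r)}{\nu(\gamma_r)}+O(|\eta_r-1|)+o(1)\Big\}.\tag{S17}$$

*The two time scales.* The map $\gamma\mapsto A'(-\gamma)$ is a diffeomorphism onto an open set. By (S7), for large $n$ we may define $\bar\gamma_r$ by $A'(-\bar\gamma_r)=\mu_r$. Then $\bar\gamma_r=\gamma_r+o(1)$ and $\bar\gamma_{r+1}-\bar\gamma_r=O(\delta^2)$.

Put $\xi_r=y_r-\nu(\bar\gamma_r)$. By (S7) and (S16), $\xi_{r+1}=(1-\delta)\xi_r+o(\delta)$ and $\xi_1=y_0-1+o(1)$. Summing the geometric series gives
$$\xi_r=(y_0-1)e^{-r\delta}+o(1),\qquad|\eta_r-1|=O(e^{-r\delta})+o(1).\tag{S18}$$

By (S17), $\bar\gamma_r$ is therefore an Euler scheme for (1) with step $\delta^2/\kappa$ and one-step errors $O(\delta^2e^{-r\delta})+o(\delta^2)$. Over any window of $O(\delta^{-2})$ iterations, these errors sum to $o(1)$. By the discrete Gronwall inequality, $\bar\gamma_r$ stays within $o(1)$ of the solution started at the beginning of the window. Since $\bar\gamma_1\to0$, this gives $\bar\gamma_r=\gamma(r\delta^2/\kappa)+o(1)$ for bounded $r\delta^2$.

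For larger $r$, fix $\zeta>0$. Choose $t$ such that all solutions started in a fixed ball containing $0$ and the $\bar\gamma_r$ are within $\zeta$ of $\gamma_0$ from time $t$ onward. Apply the window estimate to the last $\lceil t\kappa/\delta^2\rceil$ iterations. It shows that both $\bar\gamma_r$ and $\gamma(r\delta^2/\kappa)$ are within $\zeta+o(1)$ of $\gamma_0$. The approximation is thus uniform in $r$, and (S18) completes the proof. ∎

### S4 Proofs of Theorems 2 and 3

We first bound $v$ in terms of the gain. Comparison with the Hellinger distance gives
$$\mathrm{KL}(p^+,p)\ge\frac12\sum_i\frac{(p_i^+-p_i)^2}{p_i^++p_i}.$$
Here $p_i^++p_i=O\{(1+v_i)/n\}$. By (S4) and (S15), $N(p_i^+-p_i)=1-v_i+O(v_i/n)$. Since $n^2/N\asymp R$, (S5) yields, for $r\ge1$,
$$\chi_r:=\Big\langle\frac{(v-1)^2}{v+1}\Big\rangle_r=O(D_r/R+n^{-2}).\tag{S19}$$
Step 2 gives $p_i\ge1/N^{(r-1)}$, so $1/v_i=O(1/\delta)$. On this range, $h(v)\le O\{\log(1/\delta)\}(v-1)^2/(v+1)$. Together with the Cauchy–Schwarz inequality, this gives
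$$\langle h(v)\rangle_r=O\{\chi_r\log(1/\delta)\},\qquad\langle|v-1|\rangle_r^2\le2\chi_r.\tag{S20}$$

**Lemma 2.** *Let $r=r_n\ge1$ satisfy $D_r=O(n\delta^3)$. Then:*

*(a) $D_r\ge(n\delta^3/\kappa)\{H(\gamma_r)-o(1)\}$.*

*(b) $\ell(\psi^{(r)})=\ell_*+R\{J(\gamma_r)+o(1)\}$.*

*Proof.* The last term of (S5) gives $y_{r+1}/y_r=1+o(\delta)$. Thus $\eta_{r+1}\to1$ by (S16), and then $\eta_r\to1$ by (S7). By (S17),
$$\Delta:=\mu_{r+1}-\mu_r=-(\delta^2/\kappa)\{J'(\gamma_r)/\nu(\gamma_r)+o(1)\}.$$

(a) The mean of $x$ under $\tilde p$ is
$$\tilde\mu=\mu+\frac{1-\alpha}{\alpha}(\mu-\langle vx\rangle).$$
The quantity $1-\alpha=n\lambda/N$ is $O(\delta)$ and changes by $o(\delta^2)$ from iterate $r$ to iterate $r+1$. By (S13), $\langle vx\rangle$ changes by $o(\delta)$. Hence $\tilde\mu_{r+1}-\tilde\mu_r=\Delta+o(\delta^2)$.

The covariance of $x$ under each of $p,p^+,\tilde p,\tilde p^+$ is $\Sigma+o(1)$, where $\Sigma=A''(-\gamma_r)$. Use the variational inequality
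$$\mathrm{KL}(P,P')\ge\omega^\top\mathbb E_Px-\log\mathbb E_{P'}e^{\omega^\top x}$$
with $\omega=\pm\Sigma^{-1}\Delta$. Since $x$ is bounded, a Taylor expansion shows that each divergence in (S5) is at least $\frac12\Delta^\top\Sigma^{-1}\Delta-o(\delta^4)$. Now (a) follows from $N^{(r)}\sim n\kappa\nu(\gamma_r)/\delta$.

(b) By (S19) and (S20), $n\langle h(v)\rangle=O\{n\delta^2\log(1/\delta)\}=o(R)$. By (S3) and (S15), $\log B+Cf=O(\log n)=o(R)$. Under $\mathrm M_{ht}$, the score equations of Step 1 give
$$\tau_k=\frac{\sum_ip_ig_{ik}}{\sum_ip_iG_i}=\sigma_k\{1+O(\delta)\}.$$
Thus $(n+R)\mathrm{KL}(\tau,\sigma)=O(n\delta^2)=o(R)$ under both models. Substitute these bounds in (S1) and (S9). ∎

*Proof of Theorem 2.* In case (a), (S11) gives $T\delta\to0$, and Theorem 1 applies.

In case (b), we first show that $T\ge1$. The state $\psi^{(0)}$ eventually lies outside every fixed $\mathcal S_L$. Indeed, $\beta^{(0)}=0$ violates $\pi_i\asymp\delta$, while $\beta^{(0)}=\beta_0$ with equal weights violates (S7). Hence $D_0/R\to\infty$.

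Since $D_T=o(n\delta^2)$, (S5) and (S16) give $\eta_{T+1}\to1$. With $S=T\delta^2/\kappa$, (S7) and Theorem 1 then give
$$\widehat N_\epsilon/N_*=\nu\{\gamma(S)\}+o(1).$$
It remains to prove that $S\to t_c$.

If $c=\infty$, this follows from (S11). If $c<\infty$, Lemma 2(a) at $r=T$ gives $H(\gamma(S))\le c+o(1)$, so $\liminf S\ge t_c$. This settles $c=0$.

Let $0<c<\infty$. By regularity, there are $0<t'<t''$, arbitrarily close to $t_c$, with
$$\bar H:=\max_{t'\le t\le t''}H(\gamma(t))<c.$$
By (S11), some $r$ with $r\delta^2/\kappa\in[t',(t'+t'')/2]$ has $D_r=O(n\delta^3)$. Put $r''=\lfloor t''\kappa/\delta^2\rfloor$. Lemma 2(b), (S6) and Theorem 1 give, for large $n$,
$$\ell(\psi^{(r'')})-\ell(\psi^{(r)})\le R\{J(\gamma_{r''})-J(\gamma_r)+o(1)\}\le(r''-r)\frac{n\delta^3}{\kappa}\{\bar H+o(1)\}<(r''-r)\epsilon.$$
Some increment before $r''$ is therefore below $\epsilon$, so $S\le t''$. Thus $S\to t_c$.

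Finally, if $c<H(0)$, then $t_c>0$ and $J(\gamma(t_c))>J(0)$. Hence $\gamma(t_c)\ne0$ and $\nu\{\gamma(t_c)\}>1$. ∎

*Proof of Theorem 3.* Let $N=yN_*$ with $y$ in a compact subset of $(0,\infty)$. Now $y_r=y$ for all $r$, so (S8) and (S12) give $\lambda_r=1+O(\delta)$. By (S13) and (S14), $\mu_{r+1}-\mu_r=O(\delta^2)$. By (S11), $T=o(\delta^{-2})$.

It follows from (S7) that the returned state has $\gamma\to0$ and $\eta=1/y+o(1)$. The bounds (S6) and (S10) then give, uniformly in $y$,
$$\ell_\epsilon(yN_*)=\ell_*-R\{h(1/y)+o(1)\}.$$
This proves (a).

If $N\in\mathcal I_\epsilon$, then $\ell_\epsilon(N)\ge\ell_\epsilon(N_*)-O(1)=\ell_*-o(R)$. The returned state is thus in $\mathcal S_1$, so $N/N_*$ lies in a fixed compact subset of $(0,\infty)$ by Lemma 1. Part (a) forces $N/N_*\to1$, and Proposition 1(a) completes the proof. ∎

### S5 Proof of Theorem 4

Put $U=\max\ell_c-\frac12\log(2\pi n)+Cf(N_0)$. By (S1) and (S3), on $\mathcal S_L$,
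$$U-\ell=(\max\ell_c-\ell_c)+n\langle h(v)\rangle+\{1+o(1)\}nh(\lambda)+C\{f(N_0)-f(N)\}+o(1).\tag{S21}$$
The penalty difference is $O(1)$, and it is $o(1)$ if $N/N_0\to1$. Proposition 1(b) therefore gives $\ell_{\max}\le U+o(1)$.

(b) By (S6) and (S9), the maximizer of $\ell_c$ has $\gamma\to\gamma_0$ and $\eta\to1$. Its Horvitz–Thompson start has $v_i=1$, $\lambda=1$ and $N/N_0\to1$, so its value is $U+o(1)$. Monotonicity proves (b). In particular, $\ell_{\max}=U+o(1)$.

(a) If $T=0$, then $\epsilon\ge D_0\ge R$ and the bound follows from (S10). Let $T\ge1$ and work at $\psi^{(T)}$. Write $a_k+\gamma^\top x_i=\beta^\top z_{ik}$.

Within unit distance of $\beta$, the gradient and Hessian of $\ell_1$ are $O(n)$. Comparing Step 1 with a gradient step, we get $|\ell_1'(\beta)|^2=O(n\epsilon)$ from (S5). By (S4),
$$\ell_c'(\beta)-\ell_1'(\beta)=\sum_{i,k}\phi_i(sv_i-1)\frac{g_{ik}}{\pi_i}z_{ik}.$$
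Thus (S15), (S19) and (S20) give $|\ell_c'(\beta)|^2=O(n^2\epsilon/R+1)$.

Next, $-\omega^\top\ell_c''\omega$ is the sum over $i$ of the variances of $\sum_kd_{ik}\omega^\top z_{ik}$ under the fitted model, given capture. Take $j\ne k$. On the convex set of Lemma 1(a), the histories with capture sets $\{j\}$ and $\{j,k\}$ both have conditional probability at least a constant times $\delta$. So the $i$th variance is at least a constant times $\delta(\omega^\top z_{ik})^2$, for every $k$.

The matrix $n^{-1}\sum_{i,k}z_{ik}z_{ik}^\top$ has a positive definite limit. Hence $\ell_c$ is strongly concave on that set with modulus at least a constant times $R$, and
$$\max\ell_c-\ell_c=O(|\ell_c'|^2/R)=O(\epsilon/\delta^2+1/R).$$
Also $n\langle h(v)\rangle=O(\epsilon/\delta^2)+o(1)$ by (S19) and (S20), and $nh(\lambda)=o(1)$ by (S15). Now (S21) gives the first claim. If $\epsilon/\delta^2\to0$, the state is within $O(1)$ of $\ell_{\max}$. Then $N/N_0\to1$, and (S21) gives the second claim.

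(c) Let $\psi$ attain the exact profile at such an $N$. By (S21), each of $\max\ell_c-\ell_c$, $n\langle h(v)\rangle$ and $nh(\lambda)$ is $O(1)$. Pinsker's inequality and $N=n\lambda\langle v/\pi\rangle$ give
$$\sum_i\pi_i^{-1}=N\{1+O(n^{-1/2})\}.$$
Along a common shift of the $a_k$, the derivative of $\log\pi_i$ is $1+O(\delta)$. So a shift of size $O(n^{-1/2})$ makes $\sum_i\pi_i^{-1}=N$.

Along bounded shifts, the second derivative of $\ell_c$ is $O(R)$. Since $\ell_c$ is within $O(1)$ of its maximum, its first derivative is $O(\sqrt R)$. The shift therefore changes $\ell_c$ by $O(\sqrt{R/n})=o(1)$, and the constrained maximum of $\ell_c$ is at least $\ell_c(\beta)-o(1)$.

The Horvitz–Thompson start at the constrained maximizer has $v_i=1$ and $\lambda=1$. These values maximize the other terms of (S1) at this $N$. Monotonicity completes the proof. ∎

### S6 Proof of Theorem 5

The data are now fixed. Under $\mathrm M_{htb}$, (C4) implies that some $k_i$ equals $1$, since otherwise $\ell_{\rm rec}$ would not involve $a_2+b$. It follows under both models that $\ell_\infty$ has compact superlevel sets, and that Step 1 has a unique solution whenever $N>n$.

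Let $\Lambda=\ell$ for the EL version and $\Lambda=\ell-\log B$ for the CL version. In the latter, $\lambda_r=1$ for $r\ge1$, so $B(N,\alpha^+)\le B(N,\alpha)$ by (S2). Hence, in both versions and for $r\ge1$,
$$\Lambda^+-\Lambda\ge N\,\mathrm{KL}(p^+,p),\qquad\Lambda\le\ell_{\rm rec}-n\langle h(v)\rangle\le0.\tag{S22}$$
Thus $\gamma$ stays bounded and the $v_i$ stay away from zero. The ratios $\pi_i/\pi_j$ are then bounded, so the $p_i$ also stay away from zero. All constants below depend only on the data and a lower bound for $\Lambda$.

Work at iterate $r$, and put $N^-=N^{(r-1)}$ and $W_i=e^{\gamma^\top x_i}$. The score equation of Step 1 for $\log q$, with $\theta$ fixed, is
$$N^-\sum_ip_iG_i=n+\sum_i\sum_{k>k_i}g_{ik}.$$
For large $N^-$, this gives $q\asymp1/N^-$. Then $\ell_c=\ell_\infty(\theta)+O(q)$ uniformly in $\sigma$, so $\theta$ is bounded.

Insert $G_i=\pi_i\{1+qW_i\kappa(\sigma)+O(q^2)\}$ and $g_{ik}=q\sigma_kW_i+O(q^2)$ in the score equation. We first obtain $N^-p_i\pi_i=v_i+O(q)$. Using $(1-\alpha)^{-1}=\langle v/\pi\rangle$, we then obtain
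$$\frac n{1-\alpha}-N^-=\langle v/W\rangle\sum_iW_i\Big\{v_i\kappa(\sigma)-\sum_{k>k_i}\sigma_k\Big\}+O(q).\tag{S23}$$
The leading term is continuous in $(\theta,v)$ and equals $V$ at $(\widehat\theta,1)$.

In the EL version, Step 2′ solves $\sum_{j=0}^{n-1}(N-j)^{-1}=-\log\alpha$. The left side is $n/\{N-(n-1)/2\}+O(N^{-3})$, and $-1/\log\alpha=(1-\alpha)^{-1}-1/2+O(q)$. Hence
$$N^{(r)}=\frac n{1-\alpha}-\frac12+O(q),\qquad B=\frac{n^ne^{-n}}{n!}+O(q).\tag{S24}$$
In both versions, therefore,
$$\Lambda=\ell_\infty(\theta)-n\langle h(v)\rangle+\text{constant}+O(q).\tag{S25}$$
Without the error term, the right side has the unique maximizer $(\widehat\theta,1)$. Denote its maximum by $\Lambda_\infty$.

(a) By (S23) and (S24), $N^{(r)}=O(r)$, so $\sum_r1/N^{(r)}=\infty$. By (S4), (S22) and Pinsker's inequality,
$$\sum_r\frac1{N^{(r)}}\Big\{\sum_i|1-v_i^{(r)}+O(q_r)|\Big\}^2<\infty.$$
Hence $v\to1$ along a subsequence.

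The score equations of Step 1 for $\theta$ can be written as
$$\nabla_\theta\ell_c=\sum_i\frac{N^-p_i\pi_i-1}{\phi_i}\,\nabla_\theta\log\pi_i.$$
The gradients on the right are bounded, and $\nabla_\theta\ell_c=\nabla\ell_\infty+O(q)$. Thus $\theta\to\widehat\theta$ along the same subsequence, and so $\Lambda\to\Lambda_\infty$ along it. By monotonicity, $\Lambda\to\Lambda_\infty$ along the whole sequence. Then (S25) gives $(\theta,v)\to(\widehat\theta,1)$, and (S23) and (S24) prove (a).

(b) By (S23)–(S25), there are $\zeta>0$ and $M<\infty$ with the following property. If $N^{(r-1)}>M$ and $\Lambda(\psi^{(r)})>\Lambda_\infty-\zeta$, then $N^{(r)}>N^{(r-1)}+V_0/2$. By monotonicity and induction, the iterates diverge whenever $N^{(0)}>M$ and $\Lambda(\psi^{(1)})>\Lambda_\infty-\zeta$.

These are open conditions on the start. They hold if we take $\theta=\widehat\theta$, $v_i=1$, $q$ sufficiently small, and $N^{(0)}$ as given by Step 2′. ∎
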